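# Recovering causal factors with back-to-back regression: the case of arbitrary noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Deciding which of several correlated factors drive a multivariate signal is hard when i) the noise covariance is unknown and ii) the noise contains rare, large artifacts. Back-to-back regression (B2B) was proposed for this task, with a guarantee that concerns infinite samples only. We first compute the exact limit of B2B and show that it can give a causal factor the score zero. We then introduce a partial form of B2B and determine its sample complexity. With $d_x$ factors, $d_y$ sensors, signal-to-noise ratio $s\le1$ in the unknown noise metric, and $L=\log(d_x/\delta)$, it recovers the causal set with probability $1-\delta$ from

$$O\Big(d_x+d_y+\frac{\sqrt{d_yL}+L}{s}\Big)$$

samples. The constant depends on one parameter of the design and not at all on the noise distribution. Finally, we prove that every method needs this many samples even when all variables are Gaussian.

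## 1 Introduction

Many experiments record hundreds of sensors in order to learn which properties of a stimulus affect a system. For this purpose, King et al. (2019; 2020) proposed B2B, which decodes the factors $X$ from the signal $Y$ and then regresses the decoded factors on the true ones. Their consistency theorem states that the resulting matrix $H$ solves a penalized least-squares problem and has a zero row for each non-causal factor. They read the causal factors off its diagonal. Two obstacles separate this theorem from a recovery guarantee.

First, a zero row for each non-causal factor does not imply a positive diagonal entry for each causal one. We show that such an entry can vanish, and that the penalized least-squares description fails for correlated noise.

Second, samples are finite. The best decoder weights the sensors by the inverse noise covariance, which cannot be estimated uniformly over noise distributions. A sensor may, for example, be quiet in the training split and produce an enormous artifact in the test split. Discarding samples with large residuals is delicate too, because it can create an association between the factors and the remaining noise.

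Here, we overcome both obstacles. Adding the competing factors to each decoder makes the population score positive exactly for the causal factors. A sample version of this score then attains the Gaussian minimax sample complexity, without logarithmic loss, under every noise distribution.

Our scope is the linear model of King et al., with independent samples and no sparsity assumption. The result is statistical: the procedure takes polynomial time, but the exponent is large and we do not propose it as a practical replacement for B2B.

Section 2 gives the method and its guarantees, Section 3 works out three examples, and Section 4 discusses earlier work. The proofs are in the Appendix.

## 2 Partial back-to-back regression

We observe $X\in\mathbb R^{n\times d_x}$ and $Y\in\mathbb R^{n\times d_y}$, with

$$Y=(XE+N)F+M. \tag{1}$$

The binary diagonal matrix $E$ indicates the causal factors, $F$ is unknown, $N$ is noise and $M$ is optional measurement noise. The matrices $X,N,M$ are independent and have i.i.d. rows. Writing $B=EF$, each sample is a row vector

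$$y=xB+w,$$

with $w$ independent of $x$. Let $b_i$ be the $i$-th row of $B$. We assume only that $b_i\neq0$ whenever $E_{ii}=1$, without which $E$ is not identifiable. **The goal** is to recover $E$ exactly.

The factors are centered with invertible covariance $\Sigma$. Put

$$\lambda_i^2=\frac1{(\Sigma^{-1})_{ii}},\qquad \kappa=\inf_{\theta\ne0}\frac{\mathbb E|x\theta|}{(\theta^\top\Sigma\theta)^{1/2}},\qquad d=d_x+d_y .$$

Thus $\lambda_i^2$ is the variance of $x_i$ left after regression on the other factors. By compactness, $0<\kappa\le 1$ for every such design. For Gaussian factors, $\kappa=\sqrt{2/\pi}$ whatever their collinearity.

Unless stated otherwise, $w$ is centered with finite covariance $\Omega$, and $N$ has full-rank covariance. Then $y$ and the rows of $B$ lie in the range of $\Omega$, and inverses of sensor covariances are taken on that range. The signal-to-noise ratio of factor $i$ is

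$$s_i=\lambda_i^2\,b_i\Omega^{-1}b_i^\top .$$

It is positive exactly when $E_{ii}=1$.

### 2.1 Algorithm

Partial B2B treats each factor in two steps. It regresses $x_i$ on $(y,x_{-i})$ and keeps the coefficient vector $g_i$ of $y$. It then regresses $yg_i$ on $x$ and keeps the coefficient of $x_i$. Theorem 1 shows that $g_i$ is proportional to $\Omega^{-1}b_i^\top$. The sample version obtains the two terms of this product from separate data.

**Splitting.** Let $n\ge14$, $k=2\lfloor n/14\rfloor$ and $z=(x,y)$. The first $5k$ rows $z_1,\dots,z_{5k}$ are called *singles*. The next $2k$ rows form $k$ *pairs*, half for training and half for testing. Superscripts $+$ and $-$ denote the sum and the difference within a pair.

Exchanging the two noise vectors of a pair reverses $w^-$ and preserves $x^-$ and $z^+$. We therefore screen pairs by their sums and run the regressions on their differences.

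**Forward coefficients.** For a set $S$ of pairs, let $u(S)$ minimize $\max_a|u_a|$ subject to $\sum_{a\in S}u_ax_a^-=e_i$, where $e_i$ is the $i$-th unit vector. Ties are broken by a fixed rule, and $u(S)=0$ if the constraint is infeasible. Put $\hat b(S)=\sum_{a\in S}u_a(S)y_a^-$. In the feasible case,

$$\hat b(S)=b_i+\sum_{a\in S}u_a(S)\,w_a^- . \tag{2}$$

---

**Algorithm 1:** Partial B2B for factor $i$.

**Input:** data $(X,Y)$, level $L\ge1$, number of repetitions $m$.

**Output:** $\hat E_{ii}\in\{0,1\}$.

Set $m'=\lceil me^L\rceil$. Run the following steps $m$ times, with fresh randomness each time.

1. Keep each single and each pair according to an independent fair coin. Draw $\tau$ uniformly from $\{4k,\dots,5k-1\}$.
2. Set $R_t=\eta I+\sum_{j\le t,\ j\text{ kept}}z_j^\top z_j$ and $\|p\|_t^2=pR_t^{-1}p^\top$.
3. Say that a pair *passes* if $\|z^+\|_{2k}\le1$. Let $J_1$ and $J_2$ be the training and test pairs that are kept and pass.
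4. *Backward step.* Set $g=K\hat b(J_1)^\top$, where $K$ is the lower right $d_y\times d_y$ block of $R_\tau^{-1}$.
5. *Forward step.* Draw independent uniform subsets $S_1,\dots,S_{m'}$ of $J_2$. The repetition *succeeds* if $\hat b(S_j)g>0$ for every $j$.

Return $1$ if some repetition succeeds, and $0$ otherwise.

---

The ridge $\eta$ is taken to zero. Each comparison above concerns a rational function of $\eta$, so the output is constant for all sufficiently small $\eta>0$. The algorithm does not use $\Sigma$, $\Omega$, $\kappa$ or $s_i$.

### 2.2 Theoretical guarantees

**Theorem 1** (Population limits). *Let $T=B\Omega^{-1}B^\top$. The population matrix of the original B2B is*

$$H=T(\Sigma^{-1}+T)^{-1},$$

*and in particular $EH=H$. The decoder and the score of partial B2B are*

$$g_i=\frac{\lambda_i^2}{1+s_i}\,\Omega^{-1}b_i^\top,\qquad b_ig_i=\frac{s_i}{1+s_i}.$$

*The score is therefore positive if $E_{ii}=1$ and zero otherwise.*

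*Proof.* See Appendix A.1. □

The next theorem is our main result.

**Theorem 2** (Recovery under arbitrary noise). *There are absolute constants $c_0,C$ such that Algorithm 1, with $m=\lceil e^{c_0L}\rceil$, has the following properties.*

*(a) If $E_{ii}=0$, then $\mathbb P(\hat E_{ii}=1)\le e^{-L}$.*

*(b) If $E_{ii}=1$, then $\mathbb P(\hat E_{ii}=0)\le e^{-L}$ as soon as*

$$n\ \ge\ C\kappa^{-6}\Big(d_x+d_y+L+\frac{\sqrt{d_yL}+L}{s_i}\Big). \tag{3}$$

*(c) Now let $w$ have any distribution, possibly without moments. Then (a) still holds. So does (b), with $s_i$ replaced by $\lambda_i^2(b_iv)^2$ for any vector $v$ such that $\mathbb E\min\{(wv)^2,n/L\}\le1$.*

*Proof.* See Appendices A.2 and A.3. □

Take $\delta\le1/8$ and $L=\log(d_x/\delta)$. If (3) holds for every causal factor, a union bound gives $\hat E=E$ with probability at least $1-\delta$. The number of linear programs solved is polynomial in $d_x/\delta$.

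**Theorem 3** (Lower bound under Gaussian noise). *Let $0<s\le1$, $\delta\le1/8$ and $L=\log(d_x/\delta)$. Suppose that a procedure returns $E$ with probability at least $1-\delta$ whenever $x\sim\mathcal N(0,I)$, $w$ is centered Gaussian with invertible covariance, and every causal factor has $s_i\ge s$. Then*

$$n\ \ge\ \max\Big\{d_x,\ d_y,\ \frac{\sqrt{d_yL}}{5s},\ \frac{L}{12s}\Big\}.$$

*Proof.* See Appendix A.4. □

Fix $0<\kappa_0\le\sqrt{2/\pi}$. Over all designs with $\kappa\ge\kappa_0$ and all noise distributions with finite covariance, the minimax sample complexity is thus of order

$$d_x+d_y+\frac{\sqrt{d_yL}+L}{s}.$$

Gaussian noise is the hardest case up to a constant. Some dependence on $\kappa$ is necessary: a single factor that equals $\pm1/\kappa$ with total probability $\kappa^2$, and zero otherwise, is not seen to vary until $n$ is of order $\kappa^{-2}$.

## 3 Examples

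The following calculations are exact. The first two show why the original guarantee needs correcting, and the third illustrates Theorem 2(c).

### 3.1 Correlated noise

Take $\Sigma=F=I_2$, $M=0$ and $E=\mathrm{diag}(1,0)$. Let the coordinates of $N$ have unit variance and correlation $\rho$, with $0<|\rho|<1$. Theorem 1 gives $H=\mathrm{diag}(1/(2-\rho^2),0)$.

By contrast, the minimizer of $\mathbb E\|X-XH\|^2+\mathbb E\|NH\|^2$ subject to $EH=H$ is $\mathrm{diag}(1/2,0)$. The variational assertion in Theorem 1 of King et al. (2019) therefore fails. Its proof uses the inequality $\|NEF\hat G\|\le\|NF\hat G\|$, which need not hold for correlated noise. The assertion $EH=H$ is correct.

### 3.2 A causal factor with score zero

Take $E=F=I_2$ and $M=0$. Then $H=(\Sigma+\Omega)^{-1}\Sigma$, so

$$\Sigma=\begin{pmatrix}1&1\\1&2\end{pmatrix},\quad \Omega=\begin{pmatrix}5&2\\2&1\end{pmatrix}\quad\text{give}\quad H=\begin{pmatrix}0&-1/3\\1/3&1\end{pmatrix}.$$

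Both factors are causal, yet the diagonal of the original B2B is $(0,1)$. Partial B2B gives the scores $1/3$ and $5/6$.

### 3.3 Infinite variance

Suppose that one direction satisfies $\mathbb E|wv|^p\le1$ for some $1<p\le2$. Since $\min\{a^2,t\}\le|a|^pt^{1-p/2}$, Theorem 2(c) applies to $(L/n)^{1/p-1/2}v$. For fixed $\kappa$ and $n\gtrsim d+L$, factor $i$ is detected once

$$\lambda_i|b_iv|\ \gtrsim\ (1+d_y/L)^{1/4}\,(L/n)^{1-1/p}.$$

Neither $v$ nor $p$ has to be known, and the noise in other directions is unrestricted.

## 4 Related work

For Gaussian noise, the classical test of a row of $B$ is Hotelling's $T^2$ (Hotelling, 1931), and the square-root dependence on dimension is familiar from signal detection (Baraud, 2002). Kong & Valiant (2018) obtain this dependence for explained variance with non-Gaussian data. Their result assumes a known or well-estimated covariance and bounded fourth moments, and its error is polynomial in $1/\delta$. They also prove that a linear number of samples is needed when the covariance is unrestricted. Theorem 3 adapts these lower-bound ideas and serves as a benchmark for Theorem 2.

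Support recovery in multivariate regression has been studied by Obozinski et al. (2011) and Massias et al. (2020), among others. These results use sparsity to allow $d_x>n$, which we do not, but assume light-tailed noise. For a scalar response, Lei & Bickel (2021), Wen et al. (2022) and Guan (2024) give coefficient tests that are valid under exchangeable noise. Wen et al. also establish asymptotic power at the order $n^{-(1-1/p)}$ found in Section 3.3. To our knowledge, no earlier result attains (3) in the unknown noise metric uniformly over noise distributions.

Several of our ingredients have precedents. Products of independent effect estimates appear in cross-validated MANOVA (Allefeld & Haynes, 2014) and in Kim & Ramdas (2024). Part (a) of Theorem 2 combines the random subsamples of Hartigan (1969) with the tournament argument of Barber et al. (2021) and Guan (2024); our contribution lies in parts (b) and (c). Their proof uses forward and reverse martingales as in Aden-Ali et al. (2023), recursive residuals (Brown et al., 1975), and the small-ball method (Koltchinskii & Mendelson, 2015). Its potential function is inspired by the barrier method (Batson et al., 2012; Srivastava & Vershynin, 2013). Finally, the idea that a heavy-tailed sample behaves well after a few deletions underlies the work of Diakonikolas et al. (2020).

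## 5 Conclusion

We replaced the population guarantee for B2B by an exact formula, and showed that a partial form of the method identifies every causal factor. Its sample complexity under arbitrary noise matches the Gaussian lower bound in both dimensions, the signal strength and the confidence level. We have not optimized the power of $\kappa$, and we leave open whether (3) can be attained in time polynomial in $\log(1/\delta)$.

## A Appendix

### A.1 Proof of the population theorem

The backward regression gives $G=(B^\top\Sigma B+\Omega)^{-1}B^\top\Sigma$. Since $w$ is uncorrelated with $x$, the forward regression gives $H=BG$. The identity

$$B^\top\Sigma(\Sigma^{-1}+T)=(B^\top\Sigma B+\Omega)\Omega^{-1}B^\top$$

shows that $G=\Omega^{-1}B^\top(\Sigma^{-1}+T)^{-1}$. This gives the formula for $H$, and $EB=B$ gives $EH=H$.

Let $\tilde x$ be the residual of $x_i$ after linear regression on $x_{-i}$. The corresponding residual of $y$ is $\tilde xb_i+w$. Hence

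$$g_i=(\lambda_i^2b_i^\top b_i+\Omega)^{-1}\lambda_i^2b_i^\top=\frac{\lambda_i^2}{1+s_i}\Omega^{-1}b_i^\top .$$

The coefficient vector of $yg_i$ on $x$ is $Bg_i$, whose $i$-th entry is $s_i/(1+s_i)$. □

### A.2 Proof of the recovery theorem: non-causal factors

By bounded convergence, it suffices to prove Theorem 2 for every sufficiently small fixed $\eta>0$.

Draw independent uniform signs $\sigma_a$, and exchange the two noise vectors of pair $a$ when $\sigma_a=-1$. This preserves the law of the data and replaces $w_a^-$ by $\sigma_aw_a^-$.

In one repetition, condition on everything except the signs of the test pairs and the sets $S_j$. Then $J_2$, $g$ and the map $S\mapsto u(S)$ are fixed. For sign vectors $\sigma,\sigma'$ on $J_2$, say that $\sigma$ *beats* $\sigma'$ if

$$\sum_{a\in S}u_a(S)\,\sigma_aw_a^-g>0,\qquad\text{where } S=\{a:\sigma_a\ne\sigma_a'\}.$$

Two vectors cannot beat each other, because the two sums are opposite.

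Let $\sigma^0$ be the actual sign vector, and obtain $\sigma^j$ by reversing it on $S_j$. The vectors $\sigma^0,\dots,\sigma^{m'}$ are independent and uniform. If $b_i=0$, then by (2) the repetition succeeds exactly when $\sigma^0$ beats all the others. At most one of the $m'+1$ vectors can do so, so success has probability at most $1/(m'+1)$. A union bound over repetitions gives $m/(m'+1)\le e^{-L}$. No moments were used. □

### A.3 Proof of the recovery theorem: causal factors

We use three standard tools.

**Martingale bounds.** Let $V_t\in[0,1]$ be adapted, and let $\mathbb E_{t-1}$ denote conditional expectation given the past. Each of the inequalities

$$\sum V_t\le2\sum\mathbb E_{t-1}V_t+r,\qquad \sum\mathbb E_{t-1}V_t\le2\sum V_t+2r \tag{4}$$

fails with probability at most $e^{-r}$. This follows from $\mathbb Ee^{V}\le e^{2\mathbb EV}$, $\mathbb Ee^{-V}\le e^{-\mathbb EV/2}$ and Markov's inequality.

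**Random signs.** Let $\sigma$ be a vector of independent uniform signs, $f$ a fixed vector and $\Gamma$ a fixed matrix. Each of the inequalities

$$\sum_a\sigma_af_a\ge-\sqrt{2r}\,|f|,\qquad |\Gamma\sigma|^2\le2\|\Gamma\|_F^2+3r\|\Gamma\|_{\rm op}^2 \tag{5}$$

fails with probability at most $e^{-r}$. The first is Hoeffding's inequality, and the second follows from Hsu et al. (2012).

**Uniform frequencies.** For $\ell$ i.i.d. points and a class of VC dimension $V$, all empirical frequencies are within $C\sqrt{(V+r)/\ell}$ of their means, except with probability $e^{-r}$. This is Theorem 8.3.23 of Vershynin (2018) combined with the bounded differences inequality.

**Conventions.** Write $b=b_i$ and $\lambda=\lambda_i$. Let $v$ be as in (c), and put $s=\lambda^2(bv)^2>0$. Part (b) is the case $v=\Omega^{-1}b^\top/(b\Omega^{-1}b^\top)^{1/2}$. Identify a row $p\in\mathbb R^{d_y}$ with $(0,p)\in\mathbb R^d$. Set

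$$\theta_*=\begin{pmatrix}-Bv\\v\end{pmatrix},\qquad D=\frac{k}{(bv)^2},\qquad r=L+6\le7L .$$

Then $z\theta_*=wv$ and $b\theta_*=bv$. Fix $0<\eta\le k/|\theta_*|^2$, and note that $k\ge n/14$.

We analyze one repetition in which some singles and pairs are *marked*, and are then discarded whatever their coins. The marks depend on unknown quantities. Step 9 transfers the conclusion to the actual algorithm.

Steps 1–8 exclude fewer than twenty events, each of probability at most $e^{-r}$. Their union is denoted by $\mathcal F$, and conclusions are asserted outside $\mathcal F$. The letter $C$ denotes absolute constants, which in Steps 1–6 do not depend on $c_0$. The notation $\mathbb P_z,\mathbb E_z,\mathbb E_\omega$ refers to a fresh row or pair, with everything else fixed.

**Step 1: the signal direction.** Let $\mathcal T=\{z:(z\theta_*)^2\le k/L\}$, and mark the singles outside $\mathcal T$. The variable $\min\{1,(wv)^2L/k\}$ has mean at most $L/k$, so $\mathbb P_z(z\notin\mathcal T)\le L/k$.

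By (4), its sum over the singles is at most $17L$. Thus at most $17L$ singles are marked, and $\theta_*^\top R_t\theta_*\le18k$ for all $t\le 5k$. By Cauchy–Schwarz,

$$\phi_t:=\|b\|_t^2\ \ge\ \frac1{18D}. \tag{6}$$

Let $\bar z_t=z_t$ if this single is kept and unmarked, and $\bar z_t=0$ otherwise. These vectors are i.i.d., and $R_t=\eta I+\sum_{j\le t}\bar z_j^\top\bar z_j$.

**Step 2: few pairs fail the screening.** Put $h_t=\|\bar z_t\|_{t-1}^2$. The Sherman–Morrison formula gives $\|\bar z_t\|_t^2=h_t/(1+h_t)$.

Condition on the unordered collection $\bar z_1,\dots,\bar z_t$ and on all later vectors. The mean of $\|\bar z_t\|_t^2$ is then

$$t^{-1}\operatorname{tr}\big(R_t^{-1}(R_t-\eta I)\big)\le d/t .$$

Apply the first bound in (4) in reverse time, and then the second in forward time. This gives

$$\sum_{k<t\le2k}\mathbb E_{t-1}\|\bar z_t\|_t^2\le4d+4r .$$

Since $R_{t-1}\preceq R_{2k}$, each summand is at least $\frac1{10}\mathbb P_z(z\in\mathcal T,\ \|z\|_{2k}>1/2)$. Hence $\mathbb P_z(\|z\|_{2k}>1/2)\le C(d+L)/k$. By the triangle inequality and (4), at most $C(d+L)$ pairs fail to pass.

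**Step 3: a small sum rarely hides two large rows.** Define

$$\mathcal L=\{z\in\mathcal T:\|z\|_{3k}\le2\},\qquad \pi(z)=\mathbb P_{z'}\big(z'\in\mathcal T,\ \|z+z'\|_{2k}\le1\big).$$

Suppose that a kept, unmarked single $z_j$ with $2k<j\le3k$ satisfies $\|z+z_j\|_{2k}\le1$. Then $\|z\|_{3k}\le2$, because $\|z_j\|_{3k}\le1$. So for fixed $z$ and given $R_{2k}$, the event $\|z\|_{3k}>2$ has probability at most $e^{-k\pi(z)/2}$.

For $\pi\ge2r/k$ we have $\pi e^{-k\pi/2}\le(2r/k)e^{-r}$. Use Fubini's theorem and Markov's inequality on this range, and the bound $\pi<2r/k$ on the rest. We obtain

$$\mathbb E_z\big[\pi(z)\mathbf 1\{\|z\|_{3k}>2\}\big]\le4r/k .$$

A fresh pair therefore passes with its first row outside $\mathcal L$ with probability at most $(2L+4r)/k$.

A pair has two factor vectors and two noise vectors. Call it *regular* if all four rows $(x,xB+w)$ obtained by combining them belong to $\mathcal L$. Each combination, together with the complementary one, is an i.i.d. pair with the same sum. Thus a pair passes without being regular with probability at most $CL/k$. Mark these pairs. By (4), there are at most $CL$ of them.

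Define

$$\omega=w^-\mathbf 1\{\text{the pair is regular}\},\qquad \tilde z_t=\bar z_t\mathbf 1\{z_t\in\mathcal L\}\quad(t>3k).$$

For a regular pair, $\omega$ is the difference of two rows in $\mathcal L$ that share their factor vector. Consequently $\|\omega\|_{3k}\le4$. Moreover, for $t>3k$ and any positive semidefinite quadratic form $q$ determined by the past,

$$\mathbb E_\omega\min\{1,q(\omega)\}\le4\,\mathbb E_z\big[\min\{1,q(z)\}\mathbf 1_{\mathcal L}(z)\big]=8\,\mathbb E_{t-1}\min\{1,q(\tilde z_t)\}. \tag{7}$$

**Step 4: the noise has effective dimension $d_y$.** Let $R_t^x$ be the upper left $d_x\times d_x$ block of $R_t$, and put

$$Q_t=R_t^{-1}-\operatorname{diag}\big((R_t^x)^{-1},0\big).$$

Block inversion gives $Q_t\succeq0$ and $\operatorname{tr}(Q_tR_t)=d_y$. Also $\omega Q_t\omega^\top=\|\omega\|_t^2$.

The variable $q_t=\bar z_tQ_t\bar z_t^\top$ lies in $[0,1]$ and has reverse conditional mean at most $d_y/t$. As in Step 2,

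$$\sum_{3k<t\le4k}\mathbb E_{t-1}q_t\le4d_y+4r .$$

Let $h_t^x\le h_t$ be the analogue of $h_t$ for the factor coordinates. Since $h_t\le4$ whenever $\tilde z_t\neq0$,

$$q_t=\frac{h_t}{1+h_t}-\frac{h_t^x}{1+h_t^x}=\frac{\bar z_tQ_{t-1}\bar z_t^\top}{(1+h_t)(1+h_t^x)}\ge\frac{\tilde z_tQ_{t-1}\tilde z_t^\top}{25}.$$

Combining this with (7) and $\|\omega\|_{t-1}^2\le16$ yields

$$\sum_{3k<t\le4k}\mathbb E_\omega\|\omega\|_{t-1}^2\le C(d_y+L). \tag{8}$$

**Step 5: the Gram matrix of the noise.** Set $\varepsilon=10^{-3}$ and $\Lambda=\varepsilon^{-1}\sqrt{1+d_y/L}$. For $0\preceq A\prec R$, let $\mu_j\in[0,1)$ be the eigenvalues of $R^{-1}A$, and define

$$\Psi(R,A)=\log\frac{\det(R)^2}{\det(R-A)\det(R+A)}=-\sum_j\log(1-\mu_j^2)\ \ge\ \sum_j\mu_j^2 .$$

For a row $p$, write

$$h=pR^{-1}p^\top,\qquad \alpha_\pm=p(R\pm A)^{-1}p^\top,\qquad \beta=\alpha_-+\alpha_+-2h .$$

In coordinates where $R=I$ and $A$ is diagonal,

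$$\beta=\sum_j\frac{2\mu_j^2p_j^2}{1-\mu_j^2},\qquad \alpha_--\alpha_+=\sum_j\frac{2\mu_jp_j^2}{1-\mu_j^2}.$$

So $\beta$ is a positive semidefinite quadratic form in $p$. By Cauchy–Schwarz, $\alpha_-\alpha_+\ge h^2$.

*Adding $p^\top p$ to $R$* multiplies $e^\Psi$ by

$$\frac{(1+h)^2}{(1+\alpha_-)(1+\alpha_+)}\le\Big(1+\frac\beta{(1+h)^2}\Big)^{-1}. \tag{9}$$

This factor is always at most $1$. It is at most $1-\min\{1,\beta\}/26$ when $h\le4$.

*Adding $p^\top p/\Lambda$ to $A$*, when $h\le16$ and $\beta\le1$, preserves $A\prec R$, because $\alpha_-\le2h+\beta\le33<\Lambda$. It multiplies $e^\Psi$ by $(1-\gamma)^{-1}$, where

$$0\le\gamma=\frac{\alpha_--\alpha_+}\Lambda+\frac{\alpha_-\alpha_+}{\Lambda^2}\le\frac{\varepsilon\beta}2+\frac{h+\beta/2}{\varepsilon\Lambda^2}+\frac{33h}{\Lambda^2}\le\varepsilon\beta+\frac{2h}{\varepsilon\Lambda^2}\le\frac12 . \tag{10}$$

Here we used $2\mu/\Lambda\le\varepsilon\mu^2+1/(\varepsilon\Lambda^2)$ and $\alpha_+\le h$. The multiplier is thus at most $1+2\gamma$.

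Start from $(R,A)=(R_{3k},0)$. For $a=1,\dots,k$, with $t=3k+a$, do the following in order.

1. Mark pair $a$ if $\beta(\omega_a)>1$.
2. If $\beta(\omega_a)\le1$ and the coin of pair $a$ says "keep", add $\omega_a^\top\omega_a/\Lambda$ to $A$.
3. Add $\bar z_t^\top\bar z_t$ to $R$.

Let $\nu$ count the marks made in this step. Let $\chi_a$ be the indicator that the coin of pair $a$ says "discard". When $\chi_a=1$, the matrix $A$ is unchanged at the time $R$ is updated. By (9) and (10), one round multiplies $e^{\Psi+\varepsilon\nu}$ by at most

$$\Big(1+2\varepsilon\min\{1,\beta(\omega_a)\}+\frac{4\|\omega_a\|_{t-1}^2}{\varepsilon\Lambda^2}\Big)\Big(1-\frac{\chi_a\min\{1,\beta(\tilde z_t)\}}{26}\Big),$$

where $\beta$ is the form at the start of the round.

The two factors are independent given the past. Put $\bar\beta=\mathbb E_\omega\min\{1,\beta(\omega)\}$. By (7), the second factor has conditional mean at most $1-\bar\beta/416$. Since $2\varepsilon\le1/416$, the product has conditional mean at most

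$$\exp\Big(\frac{4\,\mathbb E_\omega\|\omega\|_{t-1}^2}{\varepsilon\Lambda^2}\Big).$$

Markov's inequality for the resulting supermartingale, followed by (8), shows that at the end

$$\Psi+\varepsilon\nu\le r+\frac{C(d_y+L)}{\varepsilon\Lambda^2}\le CL .$$

In particular, $\nu\le CL$.

Let $\Gamma=(\omega_aR_\tau^{-1}\omega_{a'}^\top)$, indexed by the pairs added to $A$. With $R_{4k}$ in place of $R_\tau$, its nonzero eigenvalues would be the nonzero numbers $\Lambda\mu_j$. Since $R_\tau\succeq R_{4k}$,

$$\|\Gamma\|_F^2+L\|\Gamma\|_{\rm op}^2\le\Lambda^2(\Psi+L)\le C(d_y+L). \tag{11}$$

**Step 6: the noise along the decoder of $b$.** Put $\theta_t=R_t^{-1}b^\top/\phi_t$. For $4k\le t<5k$, the Sherman–Morrison formula gives

$$\frac1{\phi_{t+1}}-\frac1{\phi_t}\ge\frac{\phi_t-\phi_{t+1}}{\phi_t^2}=\frac{(\bar z_{t+1}\theta_t)^2}{1+h_{t+1}}\ge\frac{(\tilde z_{t+1}\theta_t)^2}5 .$$

Summing and using (6), we get $\sum_t(\tilde z_{t+1}\theta_t)^2\le90D$. Define $V_t(p)=\min\{1,(p\theta_t)^2L/D\}$. By (4) and (7),

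$$\sum_{4k\le t<5k}\mathbb E_\omega V_t(\omega)\le CL .$$

Call $\tau$ *good* if it is among the $k/2$ indices with the smallest summands, with ties broken by index. Given the data and the coins, $\tau$ is good with probability $1/2$. For the rest of this step and in Steps 7 and 8, assume that it is good.

Then $\mathbb E_\omega V_\tau(\omega)\le CL/k$. The pairs are independent of the singles and of $\tau$, so (4) gives $\sum_aV_\tau(\omega_a)\le CL$. Mark the pairs with $V_\tau(\omega_a)=1$. There are at most $CL$ of them, and

$$\sum_{a\text{ unmarked}}(\omega_a\theta_\tau)^2\le CD. \tag{12}$$

This completes the marking. There are at most $C_1L$ marks in total, where $C_1$ is absolute and does not depend on $c_0$.

**Step 7: the regression weights are small.** Generate each $S_j$ by an additional fair coin for every test pair.

For $\theta\in\mathbb R^{d_x}\setminus\{0\}$, write $|\theta|_\Sigma^2=\theta^\top\Sigma\theta$. Jensen's inequality gives $\mathbb E|x^-\theta|\ge\kappa|\theta|_\Sigma$, while $\mathbb E(x^-\theta)^2=2|\theta|_\Sigma^2$. By the Paley–Zygmund inequality,

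$$\mathbb P\big(|x^-\theta|\ge\kappa|\theta|_\Sigma/2\big)\ge\kappa^2/8 .$$

These events are unions of two half-spaces, so they form a class of VC dimension $O(d_x)$.

For each of the sets $J_1,S_1,\dots,S_{m'}$, the coins retain each of $k/2$ pairs independently with probability at least $1/4$. Apply the bound on uniform frequencies with $r+\log(m'+1)\le CL$ in place of $r$. By (3), for each set and every $\theta$, at least $\kappa^2k/128$ retained pairs satisfy $|x_a^-\theta|\ge\kappa|\theta|_\Sigma/2$.

Screening and marking remove at most $C(d+L)\le\kappa^2k/256$ of these. Hence each of the sets $S$ satisfies

$$\sum_{a\in S}|x_a^-\theta|\ge\frac{\kappa^3k}{512}|\theta|_\Sigma\ge\frac{|e_i\theta|}U\quad\text{for all }\theta,\qquad U:=\frac{512}{\kappa^3k\lambda}.$$

The convex set $\{\sum_{a\in S}u_ax_a^-:\max_a|u_a|\le U\}$ has support function $U\sum_{a\in S}|x_a^-\theta|$. It therefore contains $e_i$. So the constraint defining $u(S)$ is feasible, and $\max_a|u_a(S)|\le U$.

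**Step 8: every forward coefficient is positive.** Exchanging the noise vectors of a pair reverses its $\omega$. It changes no screening decision, mark or weight. As in A.2, we may therefore condition on all of these and give the $\omega_a$ independent uniform signs.

Every pair in $J_1\cup J_2$ is regular and was added to $A$. By (2), $\hat b(J_1)=b+\xi_0$ and $\hat b(S_j)=b+\xi_j$, where each $\xi_j$ is a combination of the $\omega_a$ with coefficients bounded by $U$. Write $\langle p,p'\rangle=pR_\tau^{-1}p'^\top$. Then

$$\hat b(S_j)g=\langle b+\xi_j,\,b+\xi_0\rangle=\phi_\tau\big(1+\xi_0\theta_\tau+\xi_j\theta_\tau\big)+\langle\xi_j,\xi_0\rangle .$$

By (12), the first bound in (5) and a union bound,

$$\xi_j\theta_\tau\ge-CU\sqrt{LD}\qquad(0\le j\le m').$$

By (11) and the second bound in (5), applied to the training signs,

$$\sum_{a\in J_2}\langle\omega_a,\xi_0\rangle^2\le CU^2(d_y+L).$$

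Now condition on the training signs. The first bound in (5), applied to the test signs with a union bound, gives

$$\langle\xi_j,\xi_0\rangle\ge-CU^2\sqrt{L(d_y+L)}\qquad(1\le j\le m').$$

Together with (6), these inequalities yield

$$\frac{\hat b(S_j)g}{\phi_\tau}\ \ge\ 1-C\sqrt{U^2DL}-CU^2D\sqrt{L(d_y+L)} .$$

Since $U^2D=512^2\kappa^{-6}/(ks)$, the right side is positive under (3). The marked repetition succeeds.

**Step 9: removing the marks.** By Markov's inequality, $\mathbb P(\mathcal F\mid\text{data})\le1/4$ except on a set of data of probability at most $80e^{-r}\le e^{-L}/2$. Fix data outside this set. With probability at least $1/2-1/4=1/4$, the index $\tau$ is good and $\mathcal F$ does not occur. The marked repetition then succeeds with at most $C_1L$ marks.

Fix $\tau$ and the coins that generate the $S_j$. Order the remaining coins with the singles first and the pairs next. Whether an item is marked depends only on the data, on $\tau$ and on earlier coins.

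Consider the map that changes the coin of every marked item to "discard". The actual algorithm, run on the image, coincides with the marked repetition. Each image has at most $2^{C_1L}$ preimages with at most $C_1L$ marks. Indeed, a preimage can be reconstructed one coin at a time, and there is a choice only at marked positions.

An actual repetition therefore succeeds with probability at least $2^{-C_1L}/4$ given the data. Choose $c_0$ so that $m\,2^{-C_1L}/4\ge L+1$ for all $L\ge1$, and then choose the constant in (3) as Steps 7 and 8 require. The repetitions are independent given the data, so they all fail with probability at most $e^{-L-1}$. The total failure probability is at most $e^{-L}/2+e^{-L-1}\le e^{-L}$. □

### A.4 Proof of the lower bound

Each model below has the form (1). Take $F=B$, let $N$ be Gaussian with sufficiently small covariance, and let $M$ supply the rest of $\Omega$.

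**The terms involving $s$.** Take $\Omega=I$, and let $\mathbb P_0$ be the law with $B=0$. The events "exactly factor $i$ is returned" are disjoint and have total $\mathbb P_0$-probability at most $\delta$. Fix $i$ for which this probability is at most $\delta/d_x=e^{-L}$.

Let $\mathbb P_1$ be the mixture in which $b_i$ is uniform on $\{\pm\sqrt{s/d_y}\}^{d_y}$ and the other rows vanish. Let $X_i$ be the $i$-th column of $X$, and put $t=s|X_i|^2$. Given $X$, the likelihood ratio has second moment

$$\cosh(t/d_y)^{d_y}\le\exp\big(\min\{t,\ t^2/(2d_y)\}\big).$$

Under $\mathbb P_1$, the event that exactly factor $i$ is returned and $|X_i|^2\le4n$ has probability at least $1/2$. By Cauchy–Schwarz,

$$\min\{4ns,\ 8n^2s^2/d_y\}\ge L-\log4\ge L/3 .$$

This gives both terms.

**The term $d_y$.** Suppose that $n<d_y$. Let $v$ be a uniformly random unit row vector, and take $\Omega=I-(1-\rho^2)v^\top v$ with $\rho>0$. Compare $B=0$ with the model whose only nonzero row is $b_1=\rho\sqrt s\,v$, for which $s_1=s$.

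In both mixtures, the law of $Y$ given $X$ is invariant under right multiplication by orthogonal matrices. Hence $(X,YY^\top)$ is sufficient for distinguishing them. In both,

$$YY^\top=W+\rho^2ZZ^\top ,$$

where $Z$ is a standard Gaussian column, shifted by $\sqrt sX_1$ in the second model. The matrix $W$ is an $n\times n$ Wishart matrix with $d_y-1\ge n$ degrees of freedom, independent of $(X,Z)$.

The matrix $W$ has a density, and translation is continuous in $L^1$. By dominated convergence, the total variation distance between the two mixtures tends to zero as $\rho\to0$. Correct recovery requires this distance to be at least $1-2\delta$, a contradiction.

**The term $d_x$.** Suppose that $n<d_x$, and take $\Omega=I$. Draw $b_2,\dots,b_{d_x}$ independently from $\mathcal N(0,\rho^2I)$. Compare $b_1=0$ with a fixed $b_1$ of squared norm $s$.

Given $X$, the columns of $Y$ are independent Gaussians with covariance $I+\rho^2X_{-1}X_{-1}^\top$ in both mixtures. Their means do not depend on $\rho$. Almost surely $X_{-1}$ has full row rank, so the total variation distance tends to zero as $\rho\to\infty$. Meanwhile, the probability that $s_j\ge s$ for all $j\ge2$ tends to one. This again contradicts correct recovery. □
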